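\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{assum}[thm]{Assumption}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\V}{\mathcal{V}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}

\title{\bf Nested Quantized Gradient Methods and the\\ Exact Optimal Linear Rate on Every Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minimization of a strongly convex sum of smooth local functions by agents that exchange quantized messages over a graph. For every connected graph and all local curvature bounds, we determine exactly the best $R$-linear factor $\rho_\star$ per communication round. Every factor above $\rho_\star$ is attained, with a fixed word length, by a version of NEAR-DGD+Q in which a fixed filter replaces the growing number of consensus steps. No dimension-free first-order method achieves a factor below $\rho_\star$, even with randomization and unlimited messages. We bound $\rho_\star$ on both sides through the variance of Lipschitz maps on the graph and compute it in closed form on hypercubes. On some graphs it improves by a polynomial factor on both the spectral-gap rate and the diameter rate.
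\end{abstract}

\section{INTRODUCTION}

This paper asks how fast $n\ge2$ agents, joined by a connected undirected graph, can solve
\begin{align}\label{eq:prob}
\min_{x\in\R^p}\quad h(x)=\sum_{i=1}^n f_i(x)
\end{align}
with quantized messages. Only agent $i$ can evaluate $f_i$, whose curvature lies between $\mu_i$ and $L_i$. We write $x^\star$ for the solution, $\kappa=\sum_iL_i/\sum_i\mu_i$ for the condition number, $d_{ij}$ for the graph distance and $D$ for the diameter. In one \emph{round}, each agent may send a message to each neighbor.

Berahas, Iakovidou and Wei \cite{BIW} proved that their NEAR-DGD$^+$+Q method converges to $x^\star$ at an $R$-linear rate in the iteration count $k$. Its $k$th iteration takes $k$ rounds, and its word length grows linearly in $k$. After $t$ rounds the guaranteed error is therefore $e^{-\Omega(\sqrt t)}$, and the number of bits needed for accuracy $\epsilon$ is $O(\log^3(1/\epsilon))$. Four lines of work bear on improving this theorem:
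\begin{enumerate}
\itemsep0em
\item \textbf{quantized} \cite{MSL,MSLee,KKJRS}: coding differences of iterates gives exact linear convergence with short messages. With enough bits, the schemes of \cite{MSL,MSLee} approach the rate of a given unquantized method. They do not say which rate is best.
\item \textbf{accelerated} \cite{SBBLM,KSR}: for identical local constants, the best general bounds we know are $O(\sqrt{\kappa/(1-\beta)}\log(1/\epsilon))$ rounds, where $1-\beta$ is the spectral gap of a consensus matrix, and $O(D\sqrt\kappa\log(1/\epsilon))$ rounds on a spanning tree. For nonsmooth problems, \cite{ZJ} obtains sublinear rates governed by average rather than maximal delays.
\item \textbf{lower bounds} \cite{AS,SBBLM}: both bounds are optimal in a worst-case sense. The first is matched on specially chosen graphs, and the second when the curvature may be concentrated at two distant agents. This leaves open the rate for a given graph with given local constants.
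\item \textbf{control-theoretic} \cite{LRP,SVL,ZWLCG}: robust control and analytic interpolation have been used to analyze and design optimization methods, with the network described by spectral data.
\end{enumerate}

Our main result identifies the best rate for each graph. In \eqref{eq:rhostar} we define a number $\rho_\star\in(0,1)$ through a convex interpolation problem that involves only the distances $d_{ij}$ and the constants $\mu_i,L_i$. For every $\rho\in(\rho_\star,1)$, a nested quantized method has error $O(\rho^t)$ after $t$ rounds, using a bounded number of bits and gradient evaluations per round (Theorem \ref{thm:upper}). Its total cost is thus $O(\log(1/\epsilon))$, and the local functions need not be convex. Conversely, every first-order method whose queries are bounded independently of the dimension has worst-case error $\Omega(\rho_\star^t)$, whatever its messages (Theorem \ref{thm:lower}).

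The optimal number of rounds per factor $e$ of accuracy, $T_\star=1/\ln(1/\rho_\star)$, satisfies
\begin{align}\label{eq:geom}
\Big(\sqrt\kappa-\frac1{\sqrt\kappa}\Big)\sqrt{\nu_1}\;\le\;T_\star\;\le\;\Big(\sqrt\kappa-\frac1{\sqrt\kappa}\Big)\sqrt{\nu_2}+3D .
\end{align}
Here $\nu_1$ and $\nu_2$ are the largest variances of a real-valued and a vector-valued $1$-Lipschitz map on the graph (Corollary \ref{cor:geom}). In one example $T_\star=O(n^{1/3})$, while both bounds in item 2 are of order at least $n^{2/3}$ per factor $e$. The optimal method relays up to $n$ words per link and round. For identical local constants, the right side of \eqref{eq:geom} is also attained, up to a constant factor, with one word per link and round (Theorem \ref{thm:narrow}).

Section \ref{sec:near} recalls NEAR-DGD, and Section \ref{sec:method} defines the new method. Section \ref{sec:analysis} contains the analysis, Section \ref{sec:ex} gives examples, and Section \ref{sec:final} discusses the scope of the results. First we fix the quantizer.

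\subsection{Quantization}

Let $\mathcal Q_\Delta[v]$ round each coordinate of $v\in\R^p$ to a nearest multiple of $\Delta$, so that $\|v-\mathcal Q_\Delta[v]\|\le\Delta\sqrt p$. We call the integer vector $\mathcal Q_\Delta[v]/\Delta$ a \emph{word}. If $\|v\|\le K\Delta\sqrt p$ for an integer $K$, the word has $\ell_1$ norm at most $(K+1)p$. The number of such words is at most
\begin{align}\label{eq:count}
2^p\binom{(K+2)p}{p}\le\big(2e(K+2)\big)^p .
\end{align}
Hence a fixed-length code with $O(\log(K+2))$ bits per coordinate suffices.

\section{The NEAR-DGD Method}\label{sec:near}

NEAR-DGD \cite{BBKW} alternates a local gradient step with multiplication by a power of a consensus matrix. The power must grow because it has to approach exact averaging. We use a form of the gradient step that is adapted to unequal constants. Put
\[
m_i=\frac{L_i+\mu_i}2,\qquad r_i=\frac{L_i-\mu_i}2,\qquad \pi_i=\frac{r_i}{\sum_jr_j},\qquad \delta=\frac{\sum_ir_i}{\sum_im_i}=\frac{\kappa-1}{\kappa+1},
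\]
and define
\[
\T_i[x]=\frac{\delta}{r_i}\big(m_ix-\nabla f_i(x)\big).
\]
When $\mu_i=\mu$ and $L_i=L$ for all $i$, we have $\pi_i=1/n$, and $\T_i$ is the usual gradient step with steplength $2/(L+\mu)$. In general $\sum_j\pi_j\T_j[x]=x-\nabla h(x)/\sum_jm_j$, so
\begin{align}\label{eq:fixed}
x^\star=\sum_j\pi_j\T_j[x^\star].
\end{align}
For a stacked vector we write $\|\mathbf x\|_\pi^2=\sum_i\pi_i\|x_i\|^2$, and we use $\|\cdot\|_\pi$ also for the induced norm of complex $n\times n$ matrices. These matrices act blockwise on stacked vectors.

\section{The NEAR-DGD Method with a Quantized Consensus Filter}\label{sec:method}

A \emph{consensus filter} is a real $n\times n$ matrix polynomial $W(z)=\sum_{s\ge0}W_sz^s$ such that
\[
W(1)=\mathbf 1\pi^T,\qquad (W_s)_{ij}=0\quad\text{whenever }s<d_{ij}.
\]
The second condition says that information moves one link per round. In particular, $W_0$ is diagonal. Convex delay constraints of this kind are familiar in distributed control \cite{BV}. Define
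\begin{align}\label{eq:rhostar}
\gamma(\rho)=\inf_W\max_{|z|\le1/\rho}\|W(z)\|_\pi,\qquad
\rho_\star=\inf\Big\{\rho\in(0,1):\ \gamma(\rho)<\frac{\kappa+1}{\kappa-1}\Big\},
\end{align}
where $W$ ranges over consensus filters. The function $\gamma$ is nonincreasing. The filter $z^D\mathbf 1\pi^T$ shows that $\rho_\star<1$. For $i\ne j$, Schwarz's lemma gives $\pi_j\le\rho\max_{|z|\le1/\rho}|W_{ij}(z)|$, so $\rho_\star>0$.

Given $\rho\in(\rho_\star,1)$, choose $\rho_1\in(\rho_\star,\rho)$ and a filter with
\begin{align}\label{eq:gain}
\Gamma:=\max_{|z|\le1/\rho_1}\|W(z)\|_\pi<1/\delta .
\end{align}
Let $R>0$ be a known bound on $\max_i\|\T_i[0]\|$, and let $\Delta_t=R\rho^t/\sqrt p$. Set $x_{i,t}=y_{i,t}=0$ for $t<0$. At time $t=0,1,\dots$, that is, after $t$ rounds, agent $i$ performs three steps.
\begin{enumerate}
\item \emph{Consensus.} Form $u_{i,t}=\sum_{s\ge1}\sum_j(W_s)_{ij}\,y_{j,t-s}$.
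\item \emph{Nested gradient steps.} Starting from $x_{i,t-1}$, repeat
\begin{align}\label{eq:inner}
x\leftarrow u_{i,t}+(W_0)_{ii}\,\T_i[x]
\end{align}
until the next step would move $x$ by at most $R\rho^t$. Call the current point $x_{i,t}$.
\item \emph{Quantization.} Set $y_{i,t}=y_{i,t-1}+\mathcal Q_{\Delta_t}\big[\T_i[x_{i,t}]-y_{i,t-1}\big]$. The resulting word is relayed along a shortest-path tree rooted at $i$.
\end{enumerate}
Agent $i$ can reconstruct $y_{j,t}$ at time $t+d_{ij}$, which is all that step 1 requires. In each round, each direction of a link carries at most one word per originating agent. Step 3 is the difference coding of \cite{MSL,MSLee}, with a geometrically shrinking grid as in \cite{BIW}.

\section{Convergence Analysis}\label{sec:analysis}

We first prove that the method attains the factor $\rho$. We then show that when no filter satisfies \eqref{eq:gain}, the obstruction can be turned into a hard instance of \eqref{eq:prob}.

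\begin{assum}\label{a:curv}
Each $f_i$ is differentiable, and both $f_i-\frac{\mu_i}2\|\cdot\|^2$ and $\frac{L_i}2\|\cdot\|^2-f_i$ are convex. The constants satisfy $\mu_i<L_i$ and $\sum_i\mu_i>0$.
\end{assum}

\begin{assum}\label{a:init}
The agents know the graph, the constants $\mu_i,L_i$, and a number $R>0$ with $\|\T_i[0]\|\le R$ for all $i$.
\end{assum}

Unlike in \cite{BIW}, individual $\mu_i$ may be zero or negative. The function $f_i-\frac{\mu_i}2\|\cdot\|^2$ is convex and $2r_i$-smooth. Cocoercivity of its gradient shows that $x\mapsto\nabla f_i(x)-m_ix$ is $r_i$-Lipschitz. Thus \emph{each $\T_i$ is $\delta$-Lipschitz}, with $0<\delta<1$.

\begin{thm}\label{thm:upper}
\textbf{($R$-linear convergence with a fixed word length)} Let Assumptions \ref{a:curv}--\ref{a:init} hold and let $\rho\in(\rho_\star,1)$. There is a constant $C$, depending only on the graph, the $\mu_i,L_i$ and $\rho$, such that the method of Section \ref{sec:method} satisfies
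\[
\|x_{i,t}-x^\star\|\le CR\rho^t\qquad\text{for all $i$ and all $t\ge0$}.
\]
Each word needs at most $C$ bits per coordinate, and each agent evaluates at most $C$ gradients per round.
\end{thm}

\begin{proof}
Implied constants below have the same dependence as $C$. Cauchy's estimate gives $\|W_s\|_\pi\le\Gamma\rho_1^s$. In particular, \eqref{eq:inner} is a contraction with factor $\theta=\Gamma\delta<1$, so step 2 terminates.

Let $y_i^\star=\T_i[x^\star]$, and let $\mathbf x^\star$ consist of $n$ copies of $x^\star$. By \eqref{eq:fixed}, $\|x^\star\|$ and all $\|y_i^\star\|$ are at most $R/(1-\delta)$, and $\mathbf x^\star=\sum_sW_s\mathbf y^\star$. Put $\mathbf a_t=\mathbf x_t-\mathbf x^\star$ and $\mathbf c_t=\mathbf y_t-\mathbf y^\star$. Steps 2 and 3 give
\[
\Big\|\mathbf x_t-\sum_{s=0}^tW_s\mathbf y_{t-s}\Big\|_\pi\le(1+\Gamma)R\rho^t,\qquad
\|\mathbf c_t\|_\pi\le\delta\|\mathbf a_t\|_\pi+R\rho^t .
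\]
Since $\|\sum_{s>t}W_s\mathbf y^\star\|_\pi=O(R\rho^t)$, it follows that
\[
\mathbf a_t=\sum_{s=0}^tW_s\mathbf c_{t-s}+\mathbf e_t,\qquad\|\mathbf e_t\|_\pi=O(R\rho^t).
\]
For a sequence $\mathbf a$, let $|\mathbf a|_t^2=\sum_{s=0}^t\rho_1^{2(t-s)}\|\mathbf a_s\|_\pi^2$. By Parseval's identity and \eqref{eq:gain}, convolution with $(W_s)$ has norm at most $\Gamma$ for $|\cdot|_t$. Because $\rho_1<\rho$, a sequence of size $O(R\rho^s)$ has $|\cdot|_t$-norm $O(R\rho^t)$. Therefore
\[
|\mathbf a|_t\le\Gamma|\mathbf c|_t+|\mathbf e|_t\le\theta|\mathbf a|_t+O(R\rho^t).
\]
This proves the error bound, as $\|x_{i,t}-x^\star\|\le\pi_i^{-1/2}|\mathbf a|_t$.

Consequently $\|\T_i[x_{i,t}]-y_{i,t-1}\|=O(R\rho^t)=O(\Delta_t\sqrt p)$, and \eqref{eq:count} bounds the word length. Comparing with the stopping rule at $x_{i,t}$, the first step of \eqref{eq:inner} has length at most $R\rho^t+2\|x_{i,t}-x_{i,t-1}\|=O(R\rho^t)$. Each step is at most $\theta$ times as long as the previous one, so $O(1)$ steps suffice.
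\end{proof}

For the converse we need a dual description of $\gamma$. Call real $n\times n$ matrix polynomials $U_1,\dots,U_n$ an \emph{admissible family} if
\begin{itemize}
\itemsep0em
\item each $U_i$ has degree at most $D$ and is unitary on $|z|=1$;
\item for each link $\{i,j\}$, the product $U_i(z)U_j(z)^{-1}$ contains only the powers $z^{-1},1,z$.
\end{itemize}
The first condition gives $U_i(z)^{-1}=U_i(1/z)^T$ for $z\neq0$. Admissible families form a nonempty compact set. Put $M_i(z)=U_i(z)^TU_i(z)$, with no complex conjugation. Then $M_i(1/z)=M_i(z)^{-1}$, $M_i(1)=I$, and $M_i(\rho)$ is positive definite for $\rho>0$. Define
\[
\bar M=\sum_i\pi_iM_i(\rho),\qquad\bar N=\sum_i\pi_iM_i(\rho)^{-1},\qquad\sigma(\rho)=\lambda_{\max}(\bar M\bar N).
\]

The next lemma follows the duality approach to analytic interpolation of \cite{Sar,DPRS}. It uses two classical results.
\begin{itemize}
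\itemsep0em
\item \emph{Matrix Fej\'er--Riesz theorem} (see \cite{DR}). A matrix Laurent polynomial that is positive definite on $|z|=1$ equals $BB^*$ there, for a matrix polynomial $B$ that is invertible on $|z|\le1$. The factor is unique once $B(0)$ is required to be positive definite, so it is real when the given coefficients are real.
\item \emph{Minimax theorem} \cite{Fan}. Suppose $\Psi$ is convex and lower semicontinuous in a variable ranging over a compact convex set, and concave in a second variable ranging over a convex set. Then $\min\sup\Psi=\sup\min\Psi$.
\end{itemize}

\begin{lem}\label{lem:dual}
\textbf{(Duality)} For every $\rho\in(0,1)$, some admissible family has $\sigma(\rho)\ge\gamma(\rho)^2$. Consequently, some admissible family has $\sigma(\rho_\star)\ge\delta^{-2}$.
\end{lem}

\begin{proof}
Let $\hat\sigma$ be the maximum of $\sigma(\rho)$ over admissible families. Integrals are over the unit circle with normalized measure. Let $\mathcal K$ be the set of matrix functions $G$ in the Hardy space $H^2$ that have real Taylor coefficients, satisfy $G(\rho)=\mathbf 1\pi^T$, and have $G_{ij}$ divisible by $z^{d_{ij}}$. Let $\mathcal O$ be the set of real matrix Laurent polynomials $\Omega$ that are positive semidefinite on the circle and satisfy $\int\sum_i\pi_i\Omega_{ii}=1$. Writing $g_i$ for the $i$th row of $G$, put
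\[
\Psi(G,\Omega)=\int\sum_i\pi_i\,g_i\Omega g_i^* .
\]

\emph{Step 1: each positive definite $\Omega\in\mathcal O$ yields an admissible family.} Let $Z_i=\operatorname{diag}(z^{d_{i1}},\dots,z^{d_{in}})$. Take Fej\'er--Riesz factorizations $\Omega=BB^*$ and $Z_i\Omega Z_i^*=B_iB_i^*$, and set
\[
U_i=B_i^{-1}Z_iB .
\]
This function is unitary on the circle. Both $U_i$ and $z^DU_i^{-1}$ are analytic on the closed disc. Since $U_i^{-1}=U_i^*$ on the circle, $U_i$ is a polynomial of degree at most $D$.

For a link $\{i,j\}$ we have $|d_{ik}-d_{jk}|\le1$ for all $k$. Hence $zU_iU_j^{-1}=B_i^{-1}(zZ_iZ_j^{-1})B_j$ is analytic on the closed disc, and so is $zU_jU_i^{-1}$. As $U_iU_j^{-1}$ and $U_jU_i^{-1}$ are adjoint on the circle, they contain only the powers $z^{-1},1,z$.

\emph{Step 2: for this $\Omega$, some $G\in\mathcal K$ has $\Psi(G,\Omega)\le\hat\sigma$.} Let $y_i$ be the $i$th row of $B(\rho)$, let $\bar y=\sum_i\pi_iy_i$, and let $k_i(z)$ be the $i$th row of $B_i(z)$. Since $d_{ii}=0$, the $i$th row of $B$ is $k_iU_i$. Applying Cauchy--Schwarz to the coefficients of $k_i$,
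\[
y_iM_i(\rho)^{-1}y_i^T=\|k_i(\rho)\|^2\le\frac{\int\|k_i\|^2}{1-\rho^2}=\frac{\int\Omega_{ii}}{1-\rho^2}.
\]
The function $yM^{-1}y^T=\max_v(2yv-v^TMv)$ is jointly convex in $(y,M)$. Hence $\bar y\bar M^{-1}\bar y^T\le1/(1-\rho^2)$. Now define
\[
g_i(z)=\frac{1-\rho^2}{1-\rho z}\;\bar y\,U_i(\rho)^{-1}B_i(z)^{-1}Z_i(z),
\quad\text{so that}\quad
g_i(z)B(z)=\frac{1-\rho^2}{1-\rho z}\;\bar y\,U_i(\rho)^{-1}U_i(z).
\]
The $j$th entry of $g_i$ is divisible by $z^{d_{ij}}$, and $g_i(\rho)=\bar yB(\rho)^{-1}=\pi^T$. Thus $G\in\mathcal K$. Since $\bar N\preceq\hat\sigma\bar M^{-1}$,
\[
\Psi(G,\Omega)=\sum_i\pi_i\int\|g_iB\|^2=(1-\rho^2)\,\bar y\bar N\bar y^T\le\hat\sigma .
\]

\emph{Step 3: one $G$ serves all $\Omega$.} Fix $\varepsilon\in(0,1)$. For $\Omega\in\mathcal O$, apply Step 2 to $\Omega_\varepsilon=(1-\varepsilon)\Omega+\varepsilon I$. The resulting $G$ lies in $\{G\in\mathcal K:\Psi(G,I)\le\hat\sigma/\varepsilon\}$, a convex and weakly compact subset of $H^2$. The function $\Psi(G,\Omega_\varepsilon)$ is convex and weakly lower semicontinuous in $G$, and affine in $\Omega$. The minimax theorem gives a single $G\in\mathcal K$ with
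\[
\Psi(G,\Omega)\le c:=\hat\sigma/(1-\varepsilon)\qquad\text{for all }\Omega\in\mathcal O .
\]
Let $F_N$ be the Fej\'er kernel, and let $v\in\mathbb C^n$ have $\|v\|_\pi=1$. The function
\[
\Omega(e^{\mathrm i\omega})=\tfrac12F_N(\omega-\omega_0)\,vv^*+\tfrac12F_N(\omega+\omega_0)\,\bar vv^T
\]
belongs to $\mathcal O$. Because $G$ has real coefficients, $\Psi(G,\Omega)$ is the $N$th Fej\'er mean of $\|Gv\|_\pi^2$ at $\omega_0$. Fej\'er means converge in $L^1$, so $\|Gv\|_\pi^2\le c$ almost everywhere. Using a countable dense set of vectors $v$, we get $\|G\|_\pi^2\le c$ almost everywhere on the circle.

\emph{Step 4: passing to a polynomial.} The Fej\'er means $G^N$ of $G$ are polynomials with the same divisibility and the same norm bound, and $G^N(\rho)\to\mathbf 1\pi^T$. Hence
\[
W(z)=G^N(\rho z)+z^D\big(\mathbf 1\pi^T-G^N(\rho)\big)
\]
is a consensus filter of norm at most $\sqrt c+o(1)$ on $|z|\le1/\rho$. Letting $N\to\infty$ and then $\varepsilon\to0$ gives $\gamma(\rho)^2\le\hat\sigma$.

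Finally, $\gamma(\rho)\ge1/\delta$ for $\rho<\rho_\star$. The last claim follows by letting $\rho\uparrow\rho_\star$ and using compactness.
\end{proof}

An admissible family describes what each agent can know at each time. Let $E_k\subset\ell^2(\mathbb Z;\R^n)$ be the space of sequences supported in $[-k,k]$, and let $\mathcal H=\ell^2(\mathbb Z;\R^n)\times\ell^2(\mathbb Z;\R^n)$. The next construction takes the place of the chain of coordinates used in \cite{AS,SBBLM}.

\begin{lem}\label{lem:inst}
\textbf{(A slowly decaying solution)} There are symmetric orthogonal operators $S_1,\dots,S_n$ on $\mathcal H$, subspaces $\V_{i,\tau}\subset E_{4D+\tau}\times E_{4D+\tau}$ for $\tau\ge0$, and a vector $b$ of norm $R$ with the following properties.
\begin{enumerate}
\itemsep0em
\item[(a)] $b\in\V_{i,0}$ and $S_i\V_{i,\tau}=\V_{i,\tau}$.
\item[(b)] $\V_{j,\tau}\subset\V_{i,\tau+1}$ whenever $d_{ij}\le1$.
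\item[(c)] The solution $\xi$ of $\xi=\delta\sum_i\pi_iS_i\xi+b$ satisfies $\dist(\xi,\V_{i,t})\ge\frac R2\rho_\star^{t+4D}$ for all $i$ and $t$.
\end{enumerate}
\end{lem}

\begin{proof}
Take an admissible family with $\sigma(\rho_\star)\ge\delta^{-2}$. Since $\sigma(1)=1$, there is $\rho_0\in[\rho_\star,1)$ with $\sigma(\rho_0)=\delta^{-2}$.

Let a Laurent polynomial $\sum_sA_sz^s$ act on sequences by $(Av)_k=\sum_sA_sv_{k-s}$. Write $\tilde U_i$ for the operator given by $U_i(z)^T$. The operators $U_i$, $\tilde U_i$ and $M_i=\tilde U_iU_i$ are orthogonal. Define
\[
S_i(u,v)=(M_iv,\;M_i^{-1}u),\qquad \V_{i,\tau}=\tilde U_iE_{3D+\tau}\times U_i^{-1}E_{3D+\tau}.
\]
Then $S_i$ is symmetric and orthogonal. It maps $(\tilde U_ia,U_i^{-1}a')$ to $(\tilde U_ia',U_i^{-1}a)$, so it preserves $\V_{i,\tau}$. The degree bound gives
\[
E_{2D+\tau}\times E_{2D+\tau}\subset\V_{i,\tau}\subset E_{4D+\tau}\times E_{4D+\tau}.
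\]
If $d_{ij}\le1$, then $U_iU_j^{-1}$ maps $E_k$ into $E_{k+1}$. So does $\tilde U_i^{-1}\tilde U_j$, whose symbol is $(U_jU_i^{-1})^T$. This proves (b).

Form $\bar M$ and $\bar N$ at $\rho_0$. Choose $\hat v\ne0$ with $\bar M\bar N\hat v=\delta^{-2}\hat v$, and put $\hat u=\delta\bar N\hat v$, so that $\hat v=\delta\bar M\hat u$. Since $M_i(1/\rho_0)=M_i(\rho_0)^{-1}$, the convolution $\bar S=\sum_i\pi_iS_i$ maps the two-sided sequence $\rho_0^k(\hat u,\hat v)$ to
\[
\rho_0^k(\bar N\hat v,\bar M\hat u)=\delta^{-1}\rho_0^k(\hat u,\hat v).
\]
Let $\xi_k=\rho_0^k(\hat u,\hat v)$ for $k\ge1$ and $\xi_k=0$ otherwise, and set $b=\xi-\delta\bar S\xi\neq0$. As $\bar S$ has bandwidth $2D$, the vector $b$ is supported in $[-2D,2D]$. This completes (a).

Scale $\hat v$ so that $\|b\|=R$, which forces $\|\xi\|\ge R/2$. The part of $\xi$ beyond index $4D+t$ has norm $\rho_0^{4D+t}\|\xi\|$, and (c) follows.
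\end{proof}

By a \emph{first-order method} we mean any measurable protocol in which agent $i$ learns about $f_i$ only through values and gradients at points it chooses. Messages, local computation and shared randomness are unrestricted. The estimate $x_{i,t}$ after $t$ rounds counts as a query. We call the method \emph{dimension-free} if, for each $t$, the number and the norms of its queries up to time $t$ are bounded independently of $p$ and of the functions satisfying the assumptions. By the proof of Theorem \ref{thm:upper}, the method of Section \ref{sec:method} is dimension-free.

\begin{thm}\label{thm:lower}
\textbf{(Optimality of $\rho_\star$)} Fix the graph, the constants $\mu_i,L_i,R$, a dimension-free first-order method and $t\ge0$. For all sufficiently large $p$ there are functions satisfying Assumptions \ref{a:curv}--\ref{a:init} such that, with probability at least $1/2$,
\[
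\|x_{i,t}-x^\star\|\ge\tfrac14R\,\rho_\star^{\,t+4D}\qquad\text{for every agent }i .
\]
\end{thm}

\begin{proof}
We flatten the instance of Lemma \ref{lem:inst} near zero and rotate it at random, following an idea of Woodworth and Srebro \cite{WS}. Write $a=R\rho_\star^{t+4D}$.

\emph{The instance.} For $K\ge4D+t$, let $P$ be the orthogonal projection onto $X=E_K\times E_K$, and let $S_i^K=PS_i|_X$. This is a symmetric contraction that preserves $\V_{i,0}\subset\dots\subset\V_{i,t}$. Let $\xi^K$ solve $\xi^K=\delta\sum_i\pi_iS_i^K\xi^K+b$. Subtracting the projected equation for $\xi$ gives $\|P\xi-\xi^K\|\le\frac{\delta}{1-\delta}\|\xi-P\xi\|$. Thus $\xi^K\to\xi$ as $K\to\infty$.

Let $P_{i,0},\dots,P_{i,t+1}$ be the orthogonal projections onto the successive increments of the chain
\[
\{0\}\subset\V_{i,0}\subset\dots\subset\V_{i,t}\subset X .
\]
They commute with $A_i=(I-S_i^K)^{1/2}$, and $\|A_i\|\le\sqrt2$. For $\eta\ge0$ and a linear isometry $Q:X\to\R^p$, define
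\begin{align}\label{eq:hard}
f_i(x)=\frac{\mu_i}2\|x\|^2-\frac{r_i}\delta\langle Qb,x\rangle+\frac{r_i}2\sum_{s=0}^{t+1}\big(\|A_iP_{i,s}Q^Tx\|-\eta\big)_+^2 .
\end{align}
The function $\frac12(\|v\|-\eta)_+^2$ is half the squared distance to a ball. It is convex and $1$-smooth, and its gradient is within $\eta$ of $v$. The summands in \eqref{eq:hard} act on orthogonal subspaces, so the last term is convex and $2r_i$-smooth. Also $\T_i[0]=Qb$. Both assumptions therefore hold.

The solution is $x^\star=Q\xi^{K,\eta}$, where $\xi^{K,\eta}\in X$ does not depend on $Q$ or $p$. The optimality condition for $\eta=0$ shows that $\xi^{K,0}=\xi^K$. By strong convexity of the sum, $\xi^{K,\eta}\to\xi^K$ as $\eta\to0$. Using Lemma \ref{lem:inst}(c), fix $K$ and $0<\eta\le a/8$ such that
\begin{align}\label{eq:far}
\dist(\xi^{K,\eta},\V_{i,t})\ge3a/8\qquad\text{for all }i .
\end{align}

\emph{An auxiliary run.} Draw $Q$ uniformly at random. Run the method, but answer the queries of agent $i$ at time $\tau\le t$ using only the terms $s\le\tau$ of the sum in \eqref{eq:hard}. An agent that would exceed the bounds on its queries in this run is halted.

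These answers depend on $Q$ only through its restriction to $\V_{i,\tau}$. By Lemma \ref{lem:inst}(b) and induction, everything that agent $i$ computes at time $\tau$ is determined by that restriction and the method's random seed. Condition on both. For a unit vector $v\in X$ orthogonal to $\V_{i,\tau}$, the vector $Qv$ is then uniform on the unit sphere of a subspace of dimension at least $p-\dim X$. Hence each query $x$ of agent $i$ at time $\tau$ satisfies, conditionally,
\[
\mathbb E\dist(Q^Tx,\V_{i,\tau})^2\le\frac{\dim X}{p-\dim X}\,\|x\|^2 .
\]
The number and norms of the queries are bounded independently of $p$. By Markov's inequality and a union bound, for large $p$ all queries satisfy
\begin{align}\label{eq:good}
\dist(Q^Tx,\V_{i,\tau})\le\eta/2
\end{align}
with probability at least $1/2$. By averaging, there is a fixed $Q$ for which this holds with probability at least $1/2$ over the seed.

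\emph{The true run.} Under \eqref{eq:good}, the terms $s>\tau$ of \eqref{eq:hard} vanish in a neighborhood of $x$. By induction over the queries, the true run coincides with the auxiliary run, and no agent is halted. Then \eqref{eq:far} and \eqref{eq:good} give
\[
\|x_{i,t}-x^\star\|\ge\|Q^Tx_{i,t}-\xi^{K,\eta}\|\ge3a/8-\eta/2\ge a/4 .\qedhere
\]
\end{proof}

Theorems \ref{thm:upper} and \ref{thm:lower} show that $\rho_\star$ is the infimum of the attainable $R$-linear factors, with or without quantization. We next relate it to the shape of the graph. For a map $\phi$ from the agents to a Euclidean space, let
\[
\Var(\phi)=\sum_i\pi_i\Big\|\phi_i-\sum_j\pi_j\phi_j\Big\|^2=\frac12\sum_{i,j}\pi_i\pi_j\|\phi_i-\phi_j\|^2 .
\]
Let $\nu_2$ be the maximum of $\Var(\phi)$ over maps with $\|\phi_i-\phi_j\|\le1$ on every link. Let $\nu_1$ be the same maximum over real-valued maps. For uniform $\pi$, $\nu_1$ is the spread constant of \cite{ABS}, and $\nu_2$ is the maximum variance unfolding value of \cite{SBXD}.

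\begin{cor}\label{cor:geom}
\textbf{(Geometry of the optimal rate)} The quantity $T_\star=1/\ln(1/\rho_\star)$ satisfies \eqref{eq:geom}. Moreover, for $\lambda>0$ and every real $1$-Lipschitz $\phi$,
\begin{align}\label{eq:laplace}
\gamma(e^{-\lambda})^2\ge\Big(\sum_i\pi_ie^{2\lambda\phi_i}\Big)\Big(\sum_i\pi_ie^{-2\lambda\phi_i}\Big).
\end{align}
\end{cor}

\begin{proof}
For a filter $W$, consider the matrix with entries $e^{\zeta(\phi_i-\phi_j)}W_{ij}(e^{\lambda-\zeta})$. It is bounded and analytic on $\operatorname{Re}\zeta\ge0$, because $|\phi_i-\phi_j|\le d_{ij}$. On the imaginary axis its norm is at most $\max_{|z|=e^\lambda}\|W(z)\|_\pi$. By the maximum principle for bounded functions on a half-plane, the same bound holds at $\zeta=\lambda$. There the matrix has rank one, and its squared norm is the right side of \eqref{eq:laplace}. This proves \eqref{eq:laplace}.

That right side equals
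\[
\sum_{i,j}\pi_i\pi_j\cosh\big(2\lambda(\phi_i-\phi_j)\big)\ge1+4\lambda^2\Var(\phi),
\]
and it is less than $\delta^{-2}$ when $\lambda<1/T_\star$. Since $\delta^{-2}-1=4(\sqrt\kappa-1/\sqrt\kappa)^{-2}$, the lower bound in \eqref{eq:geom} follows.

For the upper bound, let $\lambda=1/T_\star$ and take an admissible family with $\sigma(\rho_\star)\ge\delta^{-2}$. Write $M_i=M_i(\rho_\star)$. On a link, $zU_iU_j^{-1}$ is a polynomial that is unitary on the circle. Hence $\|U_i(\rho_\star)U_j(\rho_\star)^{-1}\|\le e^\lambda$, that is, $M_i\preceq e^{2\lambda}M_j$.

A common congruence preserves these inequalities and $\sigma$, so we may assume $\bar M=I$. Then $e^{-2\lambda D}I\preceq M_i\preceq e^{2\lambda D}I$. On a link, $M_i-M_j\preceq(1-e^{-2\lambda})M_i$ and likewise with $i,j$ exchanged, so $\|M_i-M_j\|\le2\lambda e^{2\lambda D}$. For a unit vector $v$,
\[
v^T(\bar N-I)v=\sum_i\pi_i\,v^T(M_i-I)M_i^{-1}(M_i-I)v\le e^{2\lambda D}\Var\big((M_iv)_i\big)\le4\lambda^2e^{6\lambda D}\nu_2 .
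\]
Thus $\delta^{-2}-1\le4\lambda^2e^{6\lambda D}\nu_2$, which gives
\[
T_\star-3D\le T_\star e^{-3D/T_\star}\le(\sqrt\kappa-1/\sqrt\kappa)\sqrt{\nu_2}.\qedhere
\]
\end{proof}

On every graph, $\nu_2=O(\nu_1\log n)$. Indeed, let $\phi$ attain $\nu_2$ and let $g$ be a standard Gaussian vector. Then
\[
\nu_2=\mathbb E\Var(\langle g,\phi\rangle)\le\nu_1\,\mathbb E\max_{\text{links }\{i,j\}}\langle g,\phi_i-\phi_j\rangle^2=O(\nu_1\log n).
\]
Also $\nu_2\le D^2/2$. For uniform $\pi$ and any symmetric doubly stochastic consensus matrix $(w_{ij})$, we have $(1-\beta)\Var(\phi)\le\frac1{2n}\sum_{i,j}w_{ij}\|\phi_i-\phi_j\|^2$, so $\nu_2\le1/(2(1-\beta))$. The coefficient of $\sqrt\kappa$ in \eqref{eq:geom} is therefore never worse than either known coefficient.

The last result shows that this gain does not depend on relaying many words. It combines the penalty view of distributed gradient descent \cite{YLY}, a gradient correction as in \cite{SSZ}, and the link weights of \cite{SBXD}.

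\begin{thm}\label{thm:narrow}
\textbf{(One word per link)} Let Assumptions \ref{a:curv}--\ref{a:init} hold with $\mu_i=\mu$ and $L_i=L$. There are a deterministic method and an absolute constant $C$ such that
\[
\|x_{i,t}-x^\star\|\le C\kappa R\exp\Big(-\frac{t}{C(D+\sqrt{\kappa\nu_2})}\Big).
\]
In each round, each agent evaluates at most one gradient and sends each neighbor at most one word of $O(p\log(n\kappa))$ bits.
\end{thm}

\begin{proof}
Apply the minimax theorem to centered Gram matrices of variance one and probability vectors on the links. It gives weights $c_{ij}\ge0$ with sum $\nu_2$ such that
\[
\Var(\mathbf x)\le\mathcal D(\mathbf x):=\sum_{\text{links}}c_{ij}\|x_i-x_j\|^2\qquad\text{for all }\mathbf x .
\]
The indicator of $\lfloor n/2\rfloor$ agents shows that $\nu_2\ge2/9$.

Let $\bar f=h/n$ and $F=\bar f-\bar f(x^\star)$. The method runs in epochs. An epoch starts with a common estimate $\hat x$ and a number $E\ge F(\hat x)$, and it ends by halving $E$. Initially $\hat x=0$ and $E=L^2R^2/(2\mu)$, which is valid because $\|\nabla f_i(0)\|\le LR$.

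Agent $i$ stores a vector $g_i$, initially zero. At the start of an epoch it adds $\mathcal Q_{\sqrt{LE/p}}[\nabla f_i(\hat x)-g_i]$ to $g_i$, so that $\|g_i-\nabla f_i(\hat x)\|^2\le LE$. Summing these words exactly on a shortest-path tree gives every agent the mean $\bar g$ in $O(D)$ rounds. Define
\[
\Phi(\mathbf x)=\frac1n\sum_i\big[f_i(x_i)-\langle g_i-\bar g,x_i\rangle\big]+24L\,\mathcal D(\mathbf x).
\]
Let $\bar x$ be the mean of the $x_i$. Convexity and Young's inequality give
\begin{align}\label{eq:pen}
\Phi(\mathbf x)-\bar f(x^\star)\ge F(\bar x)-\frac1{96Ln}\sum_i\|\nabla f_i(\bar x)-g_i\|^2\ge\frac{15}{16}F(\bar x)-\frac3{32}E .
\end{align}
The second inequality uses $\frac1n\sum_i\|\nabla f_i(x)-\nabla f_i(x^\star)\|^2\le2LF(x)$ at $x=\bar x$ and at $x=\hat x$.

Let $\mathcal B$ be the set where $\|x_i-\hat x\|\le r:=\sqrt{2E/\mu}$ for all $i$. It contains $\mathbf x^\star$, so $\min_{\mathcal B}\Phi\le\bar f(x^\star)$. The function $\Phi$ is convex and $1$-smooth in the norm $\|\mathbf x\|_\Lambda^2=\sum_i\Lambda_i\|x_i\|^2$, where
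\[
\Lambda_i=L/n+96L\sum_jc_{ij},\qquad\Lambda:=\sum_i\Lambda_i=L(1+192\nu_2).
\]

We use the following guarantee for the fast gradient method \cite{DGN}. Suppose that for each query $\mathbf y\in\mathcal B$ the method receives the slope of an affine function $\ell$ with
\[
0\le\Phi(\mathbf x)-\ell(\mathbf x)\le\|\mathbf x-\mathbf y\|_\Lambda^2+\varepsilon\qquad\text{on }\mathcal B.
\]
After $N$ steps it returns a point of $\mathcal B$ with optimality gap $O(\operatorname{diam}_\Lambda(\mathcal B)^2/N^2+N\varepsilon)$. Its steps are linear combinations and projections onto $\mathcal B$, which separate over the agents.

Take $\ell$ to be the linearization of $\Phi$ at the point with blocks $\hat x+\mathcal Q_\Delta[y_i-\hat x]$, where $\Delta=r/(N^2\sqrt p)$. Computing its slope takes one exchange of words and one gradient per agent. The hypothesis holds with $\varepsilon=\Lambda r^2/N^4$, so the gap is $O(\Lambda r^2/N^2)$. For $N=\lceil C_0\sqrt{\kappa\nu_2}\rceil$ with $C_0$ a large absolute constant, the gap is at most $E/8$. Then \eqref{eq:pen} gives $F(\bar x)\le E/4$.

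The agents round their outputs on the same grid and sum the words on the tree. This gives a common point $\hat x^+$ within $r/N^2$ of $\bar x$. By smoothness, for large $C_0$,
\[
\sqrt{F(\hat x^+)}\le\sqrt{F(\bar x)}+\sqrt{L/2}\;r/N^2\le\sqrt{E/2}.
\]
An epoch takes $O(D+N)$ rounds, and after $k$ epochs $\|\hat x-x^\star\|\le\kappa R\,2^{-k/2}$. This proves the rate.

The words for points have $\ell_1$ norm $O(pN^2)$. The increments of the $g_i$ have norm $O(Lr)$, so their words have $\ell_1$ norm $O(p\sqrt\kappa)$. Partial sums are at most $n$ times larger, and $\nu_2\le n^2$. The word length follows from \eqref{eq:count}.
\end{proof}

\section{Examples}\label{sec:ex}

We evaluate the results on three families of graphs, with identical local constants.

\emph{Hypercubes.} Let $\rho=e^{-\lambda}$. For a single link, let $\Pi=\frac12\mathbf 1\mathbf 1^T$ and
\[
G(z)=\cosh\lambda\,\Big[\frac{\rho+z}{1+\rho z}\,\Pi+\frac{\rho-z}{1-\rho z}\,(I-\Pi)\Big].
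\]
Then $G(0)$ is diagonal, $G(\rho)=\Pi$, and $\|G\|_\pi=\cosh\lambda$ on the circle. On the hypercube $\{0,1\}^k$, apply Step 4 of Lemma \ref{lem:dual} to the $k$th Kronecker power of $G$. This gives $\gamma(\rho)\le\cosh^k\lambda$. Taking $\phi$ to be the Hamming weight in \eqref{eq:laplace} gives equality. Hence, for every $k\geq1$ and $\kappa>1$,
\[
\frac12\Big(\rho_\star+\frac1{\rho_\star}\Big)=\Big(\frac{\kappa+1}{\kappa-1}\Big)^{1/k}.
\]
For $k=1$ this is the classical factor $(\sqrt\kappa-1)/(\sqrt\kappa+1)$.

\emph{Paths and grids.} On a path, the position map maximizes all distances $\|\phi_i-\phi_j\|$ at once, so $\nu_1=\nu_2=(n^2-1)/12$. On an $n_1\times\dots\times n_k$ grid, subadditivity of variance over independent coordinates gives $\nu_2\le\sum_l(n_l^2-1)/12$. The sum of the coordinates attains this value. Therefore
\[
0\le T_\star-\Big(\sqrt\kappa-\frac1{\sqrt\kappa}\Big)\Big(\sum_l\frac{n_l^2-1}{12}\Big)^{1/2}\le3D .
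\]

\emph{A clique with a tail.} For large $n$, attach a path of $\ell=\lfloor n^{1/3}\rfloor$ agents to one vertex $o$ of a clique on $n-\ell$ agents. Then $D=\ell+1$ and $\nu_2\le\frac1n\sum_id_{io}^2\le2$, so
\[
T_\star\le\sqrt{2\kappa}+3(\ell+1).
\]
Let $\phi$ be the distance to the clique. For any consensus matrix, $\sum_{\text{links}}w_{ij}(\phi_i-\phi_j)^2\le\ell$, while $n\Var(\phi)\ge\ell^3/6$. Hence $1-\beta\le6/\ell^2$. Both $\sqrt{\kappa/(1-\beta)}$ and $D\sqrt\kappa$ are thus $\Omega(\ell\sqrt\kappa)$. At $\kappa=n^{2/3}$ they are $\Omega(n^{2/3})$, whereas Theorems \ref{thm:upper} and \ref{thm:narrow} need $O(n^{1/3})$ rounds per factor $e$.

\section{Final Remarks}\label{sec:final}

The growing number of consensus steps and the growing word length of NEAR-DGD$^+$+Q can both be removed. With a fixed consensus filter, the nested method attains every $R$-linear factor above $\rho_\star$, and no dimension-free first-order method attains a factor below it.

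The optimality concerns communication rounds. The filter is designed in advance from the graph and the curvature bounds, which is more information than the method of \cite{BIW} requires. The word length and the number of local steps in Theorem \ref{thm:upper} may grow as $\rho\downarrow\rho_\star$, and we do not claim that the total numbers of bits or gradient evaluations are minimal. We also leave open the exact optimal factor when each link carries only one word per round.

\end{document}
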